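\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{algo}{Algorithm}
\newcommand{\PG}{P_{\mathcal G}}
\newcommand{\HP}{H(\mathcal P)}

\title{A Short Proof of Asymptotic Optimality for Key Trees Grown by Sel\c{c}uk-Sidhu Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tree-based group key management, the cost of removing a member is the depth of the member's leaf, and the average cost is at least the entropy $H$ of the normalized withdrawal probabilities. Sakai and Yamamoto proved that a sufficiently large tree grown by the insertion rule of Sel\c{c}uk and Sidhu exceeds this limit by at most about $3.65+0.44\log_2(P_{\max}/P_{\min})$, where $P_{\max}$ and $P_{\min}$ are the extreme withdrawal probabilities. In this paper, their theorem is derived from a two-case estimate for a single insertion. The proof needs no balance property of the tree and gives a stronger result: every tree grown from one member by this rule, with fixed probabilities and no deletions, has average cost less than $H+3$. Changing one inequality also proves their bound for the variant of the rule that takes the joining cost into account.
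\end{abstract}

\section{Introduction}

A group that encrypts its multicast traffic with a common key has to replace that key whenever its membership changes. The Logical Key Hierarchy (LKH) of Wallner-Harder-Agee \cite{Wallner} and Wong-Gouda-Lam \cite{Wong} arranges auxiliary keys in a tree, so that a change affects only the keys on one path.

Poovendran and Baras \cite{Poovendran} related the average cost of a withdrawal in LKH to the entropy of the withdrawal probabilities. Sel\c{c}uk and Sidhu \cite{Selcuk} gave a rule that places each new member without rebuilding the tree, and bounded its average cost by about $1.44$ times the entropy plus a constant. Sakai and Yamamoto \cite{Sakai} then reduced the coefficient to one. Hence the rule is asymptotically optimal when the largest and smallest probabilities are fixed.

Their proof, which is the only earlier one known to us, examines the finished tree. An induction shows that siblings have nearly equal weights, and a recurrence turns this into a depth bound for heavy nodes. Each path is then cut at a weight threshold, and its lower part is estimated by a golden-ratio bound taken from \cite{Selcuk}. Finally, the threshold is optimized and the result is averaged over the members.

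In this paper, we examine the insertions instead. The rule always moves to a lighter child, so the node at which it stops is shallow for its weight, whatever the rest of the tree looks like. It follows that an insertion adds at most twice the newcomer's weight to the total weighted excess depth. Summing over the insertions proves the theorem of \cite{Sakai} with the absolute constant $3$. The balance lemma, the golden-ratio bound, the threshold and its optimization are all unnecessary.

The tools are classical. The accounting is the potential method \cite{Tarjan}, excess depth is measured from the usual bound on a Shannon codeword length \cite{Cover}, and the halving of weight at a lighter child is familiar from heavy-path arguments \cite{Sleator}. Bounds of the form entropy plus a constant are also known for weight-balanced trees built offline \cite{Rissanen,Horibe} and for dynamic trees that may be restructured \cite{Golin}. Our upper bounds use no result from these works.

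We assume throughout that the tree starts as a single leaf, that the other members are inserted in an arbitrary order, and that their probabilities do not change. This is also the setting of the proofs in \cite{Sakai}. Sequences that mix insertions with deletions are treated there only by simulation, and they are not treated here.

Section II describes the scheme and states the theorem of Sakai and Yamamoto. Section III contains the whole proof, and Section IV carries it over to their extended scheme. The appendix, which is not needed for these results, recovers their bound on the depth of each member.

\section{Sel\c{c}uk-Sidhu scheme}

We follow the notation of \cite{Sakai}, and logarithms are to base $2$. A group $\mathcal G$ has $n$ members, and member $M$ has withdrawal probability $P_M\in(0,1]$. The largest and smallest of these numbers are $P_{\max}$ and $P_{\min}$, and their sum is $\PG$.

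A key tree is a binary tree whose leaves are the members and whose internal nodes have two children each. The weight $P_X$ of a node $X$ is the sum of $P_M$ over the leaves of the subtree rooted at $X$. Its depth $d_X$ is its distance from the root. The average normalized withdrawal cost and the entropy of $\mathcal P\equiv\{P_M/\PG\}$ are
\begin{equation}
l\equiv\sum_{M\in\mathcal G}\frac{P_M}{\PG}\,d_M,\qquad
\HP\equiv\sum_{M\in\mathcal G}\frac{P_M}{\PG}\log\frac{\PG}{P_M}.
\end{equation}
Every key tree has $l\ge\HP$ by the source coding theorem \cite{Cover}.

The operation Insert$(M,X)$ puts a new node $N$ in the position of $X$ and makes $X$ and the new leaf $M$ its children. Thus $M$ receives depth $d_X+1$, where $d_X$ is the old depth of $X$. The members in the subtree of $X$ move down one level, and all other members keep their depths. The rule of \cite{Selcuk} selects $X$ as follows.

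\begin{algo}
To add a member $M$, start with $X$ at the root.
\begin{enumerate}
\item If $X$ is a leaf, or if both children of $X$ have weight at most $P_M$, perform Insert$(M,X)$ and stop.
\item Otherwise, replace $X$ by its lighter child (the right child in a tie) and repeat Step 1.
\end{enumerate}
\end{algo}

The main theorem of Sakai and Yamamoto \cite[Theorem 4]{Sakai} states that a sufficiently large tree constructed by Algorithm 1 satisfies
\begin{equation}
l<\HP+(K_1-1)\log\frac{P_{\max}}{P_{\min}}
 +\log\left(1-\frac{P_{\max}}{\PG}\right)+K_3, \label{SY}
\end{equation}
where $\alpha=(1+\sqrt5)/2$, $K_1=1/\log\alpha\approx1.44$, and
\[
K_3=-\log\frac{3\log\alpha}{2(1-\log\alpha)}
 +K_1\log\frac{3\sqrt5}{\alpha(1-\log\alpha)}\approx3.65 .
\]
In their proof, ``sufficiently large'' means that some node is heavier than a threshold that exceeds $4.4P_{\max}$. We obtain (\ref{SY}) under the weaker condition $\PG\ge3P_{\max}$. Some condition is necessary: for two members with probabilities $1$ and $\epsilon$, the right side of (\ref{SY}) tends to $-\infty$ as $\epsilon\to0$.

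\section{Amortized Analysis of Sel\c{c}uk-Sidhu scheme}

From now on, $\PG$ always denotes the weight of the \emph{final} group, so it is a constant while the tree grows. We first read three inequalities off the algorithm.

\begin{lem}\label{stop}
Suppose that Algorithm 1 is about to perform Insert$(M,X)$. Then
\begin{align}
d_X&\le\log(\PG/P_X), \label{a}\\
d_X&\le\log(\PG/P_M)+1, \label{b}\\
P_X&\le2P_M\quad\text{if $X$ is not a leaf}. \label{c}
\end{align}
\end{lem}

\begin{IEEEproof}
Each move to a lighter child at least halves the weight. Hence every visited node $Z$ has $P_Z\le2^{-d_Z}\PG$, and $Z=X$ gives (\ref{a}). If $X$ is the root, (\ref{b}) is trivial. Otherwise, the search did not stop at the parent $Y$ of $X$, so $P_M<P_Y\le2^{-(d_X-1)}\PG$, which gives (\ref{b}). Finally, the search stops at an internal node only if both children weigh at most $P_M$, which gives (\ref{c}).
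\end{IEEEproof}

\begin{thm}\label{main}
Every key tree constructed from a single leaf by Algorithm 1 satisfies
\begin{equation}
l<\HP+3.
\end{equation}
\end{thm}

\begin{IEEEproof}
At any stage, define the excess depth of each member $A$ in the current tree, and the total excess, by
\begin{equation}
e_A\equiv\max\left\{0,\ d_A-1-\log\frac{\PG}{P_A}\right\},\qquad
E\equiv\sum_A P_Ae_A .
\end{equation}
Initially $E=0$. We claim that Insert$(M,X)$ increases $E$ by at most $2P_M$. The old members that move down one level have total weight $P_X$, so they add at most $P_X$ to $E$. The newcomer, at depth $d_X+1$, adds $P_Me_M$.

\emph{Case 1: $P_X\le P_M$.} By (\ref{b}), $e_M\le1$. Hence $E$ increases by at most $P_X+P_M\le2P_M$.

\emph{Case 2: $P_X>P_M$.} By (\ref{a}), $d_X\le\log(\PG/P_M)$, so $e_M=0$. If $X$ is internal, $E$ therefore increases by at most $P_X\le2P_M$, by (\ref{c}). If $X$ is a leaf, it is the only member that moves. Its new depth is $d_X+1$, so its new excess is zero by (\ref{a}), and $E$ does not increase.

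This proves the claim. Summing over all members but the first, we get $E<2\PG$ for the final tree. Since $d_A\le\log(\PG/P_A)+1+e_A$ for every member $A$, averaging gives
\begin{equation}
l\le\HP+1+\frac{E}{\PG}, \label{average}
\end{equation}
and the theorem follows.
\end{IEEEproof}

\begin{cor}\label{full}
Inequality (\ref{SY}) holds for every such tree with $\PG\ge3P_{\max}$.
\end{cor}

\begin{IEEEproof}
The terms after $\HP$ in (\ref{SY}) add up to at least $\log(2/3)+K_3>-0.59+3.64>3$.
\end{IEEEproof}

We note why the excess is truncated at zero. An insertion increases $\sum_AP_Ad_A$ by $(d_X+1)P_M+P_X$, as observed in \cite{Selcuk}. The term $P_X$ can be much larger than $P_M$, but only when $X$ is a leaf. A leaf reached by the search is so shallow that it can move down without acquiring any excess, and so this term never has to be charged to the newcomer.

\section{Extension of Sel\c{c}uk-Sidhu scheme}

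To reduce the cost of joining, Sakai and Yamamoto let the search stop earlier \cite[Algorithm 3]{Sakai}. Their rule, which we call the extended algorithm, is Algorithm 1 with ``at most $P_M$'' in Step 1 replaced by ``at most $P_M+1$''. For sufficiently large trees, they proved \cite[Theorem 5]{Sakai} that
\begin{align}
l<{}&\HP+\log P_{\max}+(K_1-1)\log(3P_{\max}+5)-K_1\log P_{\min}\nonumber\\
&+\frac{P_{\max}+4}{P_{\min}}+\log\left(1-\frac{P_{\max}+2}{\PG}\right)+K_4, \label{SY2}
\end{align}
where
\[
K_4=-(K_1-1)\log(K_1-1)+K_1\log\frac{2\sqrt5\,e}{\alpha\log e}\approx3.95 .
\]
Their proof optimizes two thresholds and needs a node heavier than $4.4P_{\max}+7.6$. The argument of Section III needs only one change.

\begin{thm}\label{ext}
Every key tree constructed from a single leaf by the extended algorithm satisfies
\begin{equation}
l<\HP+3+\frac{2n}{\PG}\le\HP+3+\frac{2}{P_{\min}}.
\end{equation}
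\end{thm}

\begin{IEEEproof}
The search still moves to a lighter child, and it still passes only through nodes heavier than $P_M$ before it reaches $X$. Hence (\ref{a}) and (\ref{b}) remain valid, while (\ref{c}) becomes $P_X\le2P_M+2$. The same two cases show that an insertion increases $E$ by at most $2P_M+2$. Thus $E<2\PG+2n$ at the end. Now apply (\ref{average}) and $\PG\ge nP_{\min}$.
\end{IEEEproof}

\begin{cor}
Inequality (\ref{SY2}) holds for every such tree with $\PG\ge2(P_{\max}+2)$.
\end{cor}

\begin{IEEEproof}
Since $P_{\min}\le P_{\max}\le1$ and $K_1>1$, we have $\log P_{\max}-K_1\log P_{\min}\ge0$. So the first line of the right side of (\ref{SY2}) is at least $\HP$. The second line is at least $(1+4/P_{\min})-1+K_4>3+2/P_{\min}$.
\end{IEEEproof}

For fixed $P_{\min}$, we have $\HP\ge\log(nP_{\min})\to\infty$ as $n\to\infty$. Hence $l/\HP\to1$ for both algorithms. For Algorithm 1, Theorem \ref{main} gives this conclusion whenever $\HP\to\infty$, with no condition on $P_{\max}/P_{\min}$. We do not claim that the constant $3$ is the best possible.

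\appendix[The depth of each member]

On the way to (\ref{SY}), Sakai and Yamamoto bound the depth of each member \cite[Theorem 3]{Sakai}. The proof above bypasses that bound, but Lemma \ref{stop} also yields it, with a smaller constant, when combined with a golden-ratio estimate. Such an estimate is due to Sel\c{c}uk and Sidhu \cite{Selcuk} for these trees, and the Fibonacci argument is classical for Huffman trees \cite{Katona}. We prove the form that we need. The \emph{uncle} of a node of depth at least two is the sibling of its parent.

\begin{lem}\label{uncle}
In a key tree constructed from a single leaf by Algorithm 1, no node is heavier than its uncle.
\end{lem}

\begin{IEEEproof}
We check that Insert$(M,X)$ preserves the property. The symbols $P$ denote weights before the insertion. Whenever the search moves to a node $Z$ with sibling $S$, we have
\begin{equation}
P_Z\le P_S\quad\text{and}\quad P_M<P_S. \label{move}
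\end{equation}
The nodes of depth at least two in the new tree are of four kinds.
\begin{enumerate}
\item A child of $X$ has uncle $M$, and Step 1 gives the required inequality.
\item The uncle of $X$ and of $M$ is the former sibling of $X$, and (\ref{move}) applies.
\item The new node $N$, or an ancestor of it, occupies the position of a visited node $Z$. Let $S$ and $U$ be the old sibling and uncle of $Z$. The new weight is $P_Z+P_M<P_Z+P_S\le P_U$, by (\ref{move}) for $Z$ and for its parent.
\item Every other node keeps its weight. It also keeps its uncle, except that an uncle $X$ is replaced by the heavier node $N$, and no weight decreases.
\end{enumerate}
Hence the property holds in the new tree.
\end{IEEEproof}

\begin{thm}
In a key tree constructed from a single leaf by Algorithm 1, every member $A$ satisfies
\begin{equation}
d_A\le\log\frac{\PG}{P_A}+(K_1-1)\log\frac{2P_{\max}}{P_A}+2. \label{point}
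\end{equation}
\end{thm}

\begin{IEEEproof}
We may assume that $n\ge2$. Consider the last operation Insert$(M,X)$ that created the leaf $A$ or moved it down. If $A=M$ or $A=X$, then (\ref{point}) follows from (\ref{b}) or (\ref{a}), respectively.

Otherwise $X$ is internal, and $P_X\le2P_{\max}$ by (\ref{c}). Let $P_A=w_0,w_1,\dots,w_k=P_X$ be the weights on the path from $A$ up to $X$ just before this insertion. We have $w_1\ge w_0$, and Lemma \ref{uncle} gives $w_{i+2}\ge w_{i+1}+w_i$. Since $\alpha^2=\alpha+1$, induction gives $w_i\ge\alpha^{i-1}w_0$, so $k\le1+K_1\log(P_X/P_A)$. By (\ref{a}), the final depth of $A$ is
\[
d_X+k+1\le\log\frac{\PG}{P_X}+K_1\log\frac{P_X}{P_A}+2
=\log\frac{\PG}{P_A}+(K_1-1)\log\frac{P_X}{P_A}+2,
\]
which proves (\ref{point}).
\end{IEEEproof}

The right side of (\ref{point}) equals $\log\PG-K_1\log P_A+(K_1-1)\log P_{\max}+(K_1+1)$. The bound in \cite[Theorem 3]{Sakai} is the same expression with $K_1+1\approx2.44$ replaced by $\log(1-P_{\max}/\PG)+K_3$, which exceeds $3$ when $\PG\ge3P_{\max}$.

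\begin{thebibliography}{99}

\bibitem{Wallner}
D.~Wallner, E.~Harder, and R.~Agee, ``Key management for multicast: Issues and architectures,'' RFC 2627, June 1999.

\bibitem{Wong}
C.~K. Wong, M.~Gouda, and S.~S. Lam, ``Secure group communications using key graphs,'' \emph{IEEE/ACM Trans. Networking}, vol.~8, pp.~16--30, 2000.

\bibitem{Poovendran}
R.~Poovendran and J.~S. Baras, ``An information-theoretic approach for design and analysis of rooted-tree-based multicast key management schemes,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, pp.~2824--2834, 2001.

\bibitem{Selcuk}
A.~A. Sel\c{c}uk and D.~Sidhu, ``Probabilistic optimization techniques for multicast key management,'' \emph{Computer Networks}, vol.~40, pp.~219--234, 2002. Its results are described here as reported in \cite{Sakai}.

\bibitem{Sakai}
H.~Sakai and H.~Yamamoto, ``Asymptotically optimal tree-based group key management schemes,'' arXiv:cs/0507001, July 2005.

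\bibitem{Tarjan}
R.~E. Tarjan, ``Amortized computational complexity,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~6, pp.~306--318, 1985.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}. Wiley, 1991.

\bibitem{Sleator}
D.~D. Sleator and R.~E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Comput. System Sci.}, vol.~26, pp.~362--391, 1983.

\bibitem{Rissanen}
J.~Rissanen, ``Bounds for weight balanced trees,'' \emph{IBM J. Res. Develop.}, vol.~17, pp.~101--105, 1973.

\bibitem{Horibe}
Y.~Horibe, ``An improved bound for weight-balanced tree,'' \emph{Information and Control}, vol.~34, pp.~148--151, 1977.

\bibitem{Golin}
M.~Golin, J.~Iacono, S.~Langerman, J.~I. Munro, and Y.~Nekrich, ``Dynamic trees with almost-optimal access cost,'' arXiv:1806.10498, 2018.

\bibitem{Katona}
G.~O.~H. Katona and T.~O.~H. Nemetz, ``Huffman codes and self-information,'' \emph{IEEE Trans. Inform. Theory}, vol.~22, pp.~337--340, 1976.

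\end{thebibliography}

\end{document}
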